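# Exact Limits of Subsampling for Tracking High-Dimensional Categorical Data Streams under Gaussian Drift

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When the coefficients of a data stream drift and only a few responses per block can be measured, the estimation error does not vanish. We determine how small it can be kept. We consider multinomial logistic models with a common slope and known intercepts, Gaussian covariates, and stationary Gaussian drift with a known continuous, integrable covariance. The dimension tends to infinity, and the slope changes over a proportional number of blocks. We derive an error equation that holds for every adaptive subsampling rule. It yields an explicit formula for the smallest error level that any procedure can maintain at all times after a finite pilot period. The formula is exact for all but countably many label budgets. The limit is approached by ranking records by the information that their labels share with a prediction made in hindsight. We also show that greedy ranking can be strictly suboptimal, that a class of gradient recursions is strictly suboptimal under Markov drift, and that a pilot can change the attainable error permanently.

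**KEYWORDS:** Concept drift; High-dimensional asymptotics; Measurement constraints; Multinomial logistic model; Poisson sampling

## 1. Introduction

In many data streams the covariates are cheap, the responses are expensive, and the relation between the two changes over time. The analyst must keep buying labels merely to keep the estimate from deteriorating. Two questions follow. What accuracy does a given labeling rate buy, and which records should be labeled?

Optimal subsampling addresses the second question for a fixed parameter (Wang, Zhu, and Ma 2018; Zhang, Ning, and Ruppert 2021). Yu, Ye, Ai, and Ma (2025) treated streams of categorical responses. In their scheme each block supplies about $r$ labels, possibly fewer than the number of parameters, and a weighted gradient step updates the estimate. They showed that the probabilities that are best for the next step differ from those that are best in the long run. They closed by asking how stored labels could be reused. Their theory concerns one update formula, a fixed dimension and a fixed parameter. It leaves open how accurate *any* method can remain for as long as the stream runs.

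Several lines of work come close to this question.

- For a fixed parameter in high dimensions, Barbier et al. (2019) found the Bayes error without selection. Cui, Saglietti, and Zdeborová (2019) studied selection by the replica method. Kolossov, Montanari, and Tandon (2024) and Cui and Lu (2026) analyzed selection based on a preliminary estimator, and Cui, Mignacco, and Mori (2026) studied selection schedules for online updates.
- For a drifting classifier, Biehl and Schwarze (1993), Kinouchi and Caticha (1993), and Vicente, Kinouchi, and Caticha (1998) computed the error of recursions that use each label once. Hanneke, Kanade, and Yang (2015) gave rates, including rates for active learning.
- For a scalar signal in white noise of fixed strength, the optimal tracking error is classical (Yovits and Jackson 1955).

We know of no exact tracking limit over all estimators for a high-dimensional categorical model with Gaussian drift, even when every label is measured. The obstacle is a double feedback. In high dimensions, part of the noise in a label is the analyst's own error, so the worth of an old label keeps changing as new labels arrive. The quality of the selection also depends on that error.

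This article finds the limit for common-slope models with known intercepts, Gaussian covariates and a known stationary Gaussian drift law. We first reduce every adaptive procedure to a scalar filtering problem in which past labels are continually revalued. The reduced problem obeys a conservation law. Together with the Golden–Thompson inequality, this law gives a lower bound for all procedures, including time-varying ones. A ranking rule matches the bound for all but countably many budgets. The criterion throughout is the error level maintained at all times after a finite pilot period.

Section 2 gives the model and the error equation. Section 3 derives the optimal level and rule. Section 4 compares them with greedy selection, gradient updating and operation without a pilot. Section 5 concludes. Complete proofs follow in the supplementary material.

## 2. Drifting Multinomial Logistic Model and its Online Updating

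### 2.1. Drifting Multinomial Logistic Model

Block $k=1,2,\dots$ arrives at time $t_k=k/d$ and contains $n$ records. The covariates $x_{ki}\sim N(0,I_d/d)$ are independent of each other and of the slope $\beta(\cdot)$. Given these, the responses are independent with

$$\Pr(y_{ki}=j)=\pi_j(z_{ki}),\qquad z_{ki}=x_{ki}^{\mathrm T}\beta(t_k),\qquad j=1,\dots,J. \tag{1}$$

We let $d\to\infty$ with $n$, $J$ and the functions below fixed.

**Assumption 1.** The $\pi_j$ are known and positive, and at least one is strictly monotone. Each $\ell_j=\log\pi_j$ is concave and smooth, and each of its derivatives is bounded. The first two derivatives are bounded by $L$.

**Assumption 2.** The coordinates of $\beta(t)\in\mathbb R^d$ are independent centered stationary Gaussian processes. Their covariance $C$ is known, continuous and integrable, with $C(0)=1$.

Assumption 1 covers logistic regression. It also covers the baseline-category, cumulative, adjacent-categories and continuation-ratio links with a common slope, known intercepts and known signal strength. Assumption 2 does not require Markov drift. The final answer depends on the drift only through

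$$\Lambda(\rho)=\frac1{2\pi}\int\log\{1+\rho S(\lambda)\}\,d\lambda,\qquad S(\lambda)=\int C(t)e^{-i\lambda t}dt. \tag{2}$$

This function is strictly concave, and $\Lambda(\rho)/\rho$ decreases from one to zero. For $C(t)=e^{-\alpha|t|}$ it equals $(\alpha^2+2\alpha\rho)^{1/2}-\alpha$.

### 2.2. Online Subsampling and Estimation Procedures

Let $R_{ki}$ indicate that $y_{ki}$ is measured. Let $\mathcal F_k$ be generated by all covariates, indicators, measured labels and auxiliary randomness up to block $k$. A *procedure* chooses the indicators of block $k$ from $\mathcal F_{k-1}$, the covariates of that block and fresh randomness. It then reports an $\mathcal F_k$-measurable estimate $\tilde\beta_k$. Memory and computation are unrestricted.

Let $p_{ki}$ be the inclusion probability given $\mathcal F_{k-1}$ and the covariates of block $k$. For a budget $r\in(0,n]$ we require

$$(p_{k1},\dots,p_{kn})\in\mathcal P_r=\Big\{p\in[0,1]^n:\sum_i p_i\le r\Big\}\qquad\text{whenever }t_k>\tau_0 .$$

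The *pilot length* $\tau_0<\infty$ belongs to the procedure and does not depend on $d$. The error is $e_k=\|\tilde\beta_k-\beta(t_k)\|^2/d$.

**Definition 1.** A procedure *sustains* the level $v$ if there is a $\tau_1$ such that, for every fixed $\tau>\tau_1$,
$$\Pr\{e_k\le v\text{ whenever }\tau_1\le t_k\le\tau\}\to1 .$$
We write $v_{\rm opt}(r)$ for the infimum of the levels that some procedure sustains.

Throughout, $Z$ is standard normal. Define

$$\bar\pi_j(c,w)=\mathrm E\,\pi_j(c+\sqrt wZ),\qquad h_j=-\partial_c^2\log\bar\pi_j,\qquad F=\sum_j\bar\pi_jh_j=\sum_j\frac{(\partial_c\bar\pi_j)^2}{\bar\pi_j}.$$

Thus $F(c,w)$ is the Fisher information of a label whose linear predictor is $c$ plus an error of variance $w$. Set

$$\bar F(\omega,v,w)=\mathrm E\,F(\omega+\sqrt{v-w}\,Z,\,w)\ \ (w\le v),\qquad \bar F(\omega,v,w)=F(\omega,v)\ \ (w>v).$$

For a record predicted to be $\omega$ with error $v$, this is the expected worth of its label once the error has fallen to $w$.

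Let $\hat\beta_k(s)=\mathrm E\{\beta(s)\mid\mathcal F_k\}$ and $V_k(s)=d^{-1}\operatorname{tr}\operatorname{var}\{\beta(s)\mid\mathcal F_k\}$. For block $k$, put

$$\omega_{ki}=x_{ki}^{\mathrm T}\hat\beta_{k-1}(t_k),\qquad v_k=\{1-\|\hat\beta_{k-1}(t_k)\|^2/d\}_+,$$
$$G_k(w)=\mathrm E\Big\{\sum_iR_{ki}\bar F(\omega_{ki},v_k,w)\Bigm|\mathcal F_{k-1}\Big\}.$$

Finally, choose vectors $\phi(t)\in\ell^2$ with $\phi(s)^{\mathrm T}\phi(t)=C(s-t)$. For a bounded function $\rho\ge0$ with bounded support, let

$$\Psi_\rho=\int\rho(s)\phi(s)\phi(s)^{\mathrm T}ds,\qquad U[\rho](s)=\phi(s)^{\mathrm T}(I+\Psi_\rho)^{-1}\phi(s),\qquad D[\rho]=\log\det(I+\Psi_\rho).$$

Here $U[\rho]$ is the posterior variance of a scalar process with covariance $C$, observed in white noise of precision $\rho$. We write $[s]=\lceil sd\rceil$.

**Theorem 2.1.** *Suppose Assumptions 1 and 2 hold. For any procedure, define*
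$$\rho_k(s)=G_{[s]}\{V_k(s)\}\,\mathbb I(0<s\le t_k).$$
*Then, for every fixed $\tau$,*
$$\max_{k\le\tau d}\ \sup_{0\le s\le\tau}\big|V_k(s)-U[\rho_k](s)\big|\to0\quad\text{in probability.} \tag{3}$$

The sampling probabilities need not be smooth or converge. The precision $\rho_k(s)$ depends on the present time $t_k$ as well as on the time $s$ at which the labels were bought. This dependence is the effect of reusing stored labels.

## 3. Subsampling Strategies for Tracking

### 3.1. Subsampling for One-Step Updating

On arrival, block $k$ contributes the precision $G_k(v_k)$, up to a negligible error. It is maximized by *ranking* the records by $F(\omega_{ki},v_k)$. Ranking means giving probability one to the $\lfloor r\rfloor$ highest scores and probability $r-\lfloor r\rfloor$ to the next. We call this the *greedy rule*. It ignores the later values $G_k(w)$, $w<v_k$.

### 3.2. Optimal Subsampling for Long-Run Tracking

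The later values are accounted for by a conservation law.

**Lemma 3.1.** *Under Assumptions 1 and 2, for any procedure and $k=\lfloor\tau d\rfloor$,*
$$D[\rho_k]=\int_0^{t_k}\!\!\int_0^{v_{[s]}}\min\{G_{[s]}(w),\rho_k(s)\}\,dw\,ds+o_P(1). \tag{4}$$

This identity suggests averaging the worth of a label over the errors that it will experience. For $0\le u<v$, define the *hindsight score*

$$\hbar(\omega;v,u)=\frac1{v-u}\int_u^v\bar F(\omega,v,w)\,dw=\frac{2}{v-u}\Big[\operatorname{Ent}\bar\pi(\omega,v)-\mathrm E\operatorname{Ent}\bar\pi(\omega+\sqrt{v-u}\,Z,u)\Big], \tag{5}$$

where $\operatorname{Ent}$ is Shannon entropy. Put $\hbar(\omega;v,v)=F(\omega,v)$. The bracket is the mutual information between the label and a sharper prediction whose error is $u$. The case $u=v$ gives the greedy score. The case $u=0$ gives the usual Bayesian information gain (Houlsby et al. 2011).

With $\omega_1,\dots,\omega_n$ independent $N(0,1-v)$, let

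$$H(v,u)=(v-u)\,\mathrm E\max_{p\in\mathcal P_r}\sum_ip_i\hbar(\omega_i;v,u),\qquad A(v,\rho)=\min_{0\le u\le v}\{H(v,u)+\rho u\},$$

and define

$$v^*(r)=\inf\big\{v\in[0,1]:\ A(v,\rho)\ge\Lambda(\rho)\text{ for some }\rho>0\big\}. \tag{6}$$

This number lies in $(0,1)$ and does not involve $d$.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold and $v<v^*(r)$. There is a $c>0$ such that, for every procedure and every fixed $\tau$, with probability tending to one, $e_k>v$ for at least $(c\tau-\tau_0)d$ of the blocks $k\le\tau d$. In particular, no procedure sustains $v$.*

Call $v\in(0,1)$ *strictly feasible* if $A(v,\rho)>\Lambda(\rho)$ for some $\rho>0$. The strictly feasible levels form an open set.

**Algorithm 1: Hindsight subsampling.**

*Input:* a strictly feasible $v$, a corresponding $\rho$, a minimizer $u$ in the definition of $A(v,\rho)$, and a pilot length $\tau_0$.

Measure every label while $t_k\le\tau_0$. For each later block:

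1. Compute $\omega_{ki}$ and $a_k=\min\{1,(1-v)/(1-v_k)\}$.
2. Set $\tilde\omega_{ki}=a_k\omega_{ki}+\{(1-v)(1-a_k)\}^{1/2}Z_{ki}$, with independent standard normal $Z_{ki}$.
3. Rank the records by $\hbar(\tilde\omega_{ki};v,u)$, sample them and measure the selected labels.
4. Report the posterior mean $\hat\beta_k(t_k)$.

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold and $v$ is strictly feasible. Then Algorithm 1 sustains $v$ for some finite $\tau_0$ that depends neither on $d$ nor on the horizon.*

**Corollary 3.4.** *Under Assumptions 1 and 2,*
$$v^*(r)\le v_{\rm opt}(r)\le\lim_{r'\uparrow r}v^*(r').$$
*The equality $v_{\rm opt}(r)=v^*(r)$ holds for all but countably many $r$, and it holds for $r=n$. At these budgets, Algorithm 1 sustains levels arbitrarily close to $v_{\rm opt}(r)$.*

**Remark 1.** If labels had a fixed precision $\rho$, then (6) would reduce to the Yovits–Jackson formula $v=\Lambda(\rho)/\rho$. Revaluation replaces the rectangle $\rho v$ by an area under a curve. This resembles the Maxwell construction in coding theory (Méasson, Montanari, and Urbanke 2008).

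### 3.3. Practical Considerations

The score (5) is a function of one variable and can be tabulated in advance. Given the posterior mean, selection costs one inner product per record and needs no leverage scores. Step 2 blurs a prediction that is better than required, so that the rule always operates at level $v$.

The main cost is the posterior mean itself. It is an integral against a strongly log-concave density, and it uses the stored labeled records. Unselected records can be discarded at once.

## 4. Comparisons

The comparisons below are proved analytically. We report no simulations.

### 4.1. Greedy Selection

The gap between one-step and long-run optimality found by Yu et al. (2025) can persist even when the estimator is unrestricted.

**Theorem 4.1.** *Take the continuation-ratio model $\pi=(q,\ q(1-q),\ (1-q)^2)$ with $q=(1+e^{-z})^{-1}$. Let $n\ge2$ and $0<r<n$. Let the drift have covariance $C(\epsilon t)$, with $C$ as in Assumption 2. For all sufficiently small $\epsilon$, Algorithm 1 sustains a level that no procedure using the greedy rule after its pilot can sustain.*

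### 4.2. Gradient Updating

After its pilot, a *gradient recursion* keeps a vector $b_k$ with $\|b_k\|^2=d$ and reports any scalar multiple of it. It updates by

$$b_k\propto b_{k-1}+\sum_iR_{ki}\psi_{ki}x_{ki}.$$

Its sampling rule depends only on $k$ and the values $\zeta_{ki}=b_{k-1}^{\mathrm T}x_{ki}$, $i\le n$. The weights $\psi_{ki}$ are uniformly bounded functions of these values and of the indicators and measured labels of the block.

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold with $C(t)=e^{-\alpha|t|}$. For every $n$ and $r$, Algorithm 1 sustains a level that no gradient recursion can sustain.*

Thus no tuning of such a recursion recovers the full value of the stored labels.

### 4.3. The Role of the Pilot

Under drift, one might expect the pilot to be forgotten. This can fail when a category is rare, because informative records can be found only while the estimate is already good.

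**Theorem 4.3.** *For every $\epsilon\in(0,1/4)$ there are a binary logistic model, an exponential covariance and a block size such that the following statements hold with $r=1$.*

*(i) Algorithm 1 sustains the level $\epsilon$.*

*(ii) Every procedure with $\tau_0=0$ satisfies $\Pr(\min_{k\le\tau d}e_k\ge1-\epsilon)\to1$ for every fixed $\tau$.*

## 5. Conclusion

Under Assumptions 1 and 2, formula (6) converts a labeling budget, a link and a drift spectrum into the best maintainable accuracy, apart from countably many budgets. The rule that approaches it values a label over the range of errors that it will experience. At an exceptional budget we have only the two bounds of Corollary 3.4.

We have not treated category-specific slopes, unknown drift laws, non-Gaussian covariates or the time-averaged error. All limits take $d\to\infty$ before the horizon grows.

## Supplementary Material: Proofs

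The horizon $\tau$ is fixed, and $K$ denotes constants that depend neither on $d$ nor on the procedure. With probability tending to one, the matrix $X$ of all covariates up to time $\tau$ satisfies $\|X\|_{\rm op}\le K$. Also $\mathrm E\|X\|_{\rm op}\le K$. Pathwise bounds below are understood on this event.

### S.1. Preliminaries

For a function $f(z,j)$, put
$$T_wf(c,j)=\mathrm E\{f(c+\sqrt wZ,j)\,\pi_j(c+\sqrt wZ)\}/\bar\pi_j(c,w).$$

**Lemma S.1.**

*(a) We have $0\le\bar F\le L$, and $\bar F>0$ when $v>0$. In $w$, the function $\bar F$ is $L^2$-Lipschitz and nonincreasing, and it is strictly decreasing on $[0,v]$. The function $w\bar F$ is nondecreasing in $w$.*

*(b) The second equality in (5) holds. For $v>0$, the score $\hbar(\cdot;v,u)$ is real analytic and nonconstant. Hence independent nondegenerate normal arguments almost surely give no ties.*

*(c) For each $\epsilon>0$, the interval $[0,1]$ has a finite relatively open cover with the following property. Each member carries a bounded Lipschitz $f$ such that $\sup_{c,j}|T_wf(c,j)-h_j(c,w)|\le\epsilon$ for all $w$ in that member.*

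*Proof.* Convolution preserves log-concavity, so $h_j\ge0$. Under the law $N(c,w)$ tilted by $\pi_j$,
$$h_j=-\mathrm E\ell_j''-\operatorname{var}\ell_j'=1/w-\operatorname{var}(z)/w^2 .$$
Hence $h_j\le\min(L,1/w)$. A strictly monotone $\pi_j$ gives $F>0$ for $w>0$. Since $\partial_w\bar\pi_j=\frac12\partial_c^2\bar\pi_j$, differentiation gives

$$(\partial_w-\tfrac12\partial_c^2)F=-\sum_j\bar\pi_jh_j^2,\qquad(\partial_w-\tfrac12\partial_c^2)\operatorname{Ent}\bar\pi=F/2. \tag{S1}$$

For $0<w<v$ it follows that $-\partial_w\bar F=\mathrm E\sum_j\bar\pi_jh_j^2$, evaluated at $(\omega+\sqrt{v-w}Z,w)$. This is positive and at most $\bar F\min(L,1/w)$, which proves (a).

The second identity in (S1) gives (5). Gaussian convolutions of bounded functions are analytic, so $\hbar$ is analytic. Each $\bar\pi_j$ is monotone or unimodal, so $\int F\,dc\le L\sum_j\int|\partial_c\bar\pi_j|\,dc\le2LJ$. Thus $\hbar$ is positive and integrable, and cannot be constant. This proves (b).

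For (c), both $T_wf$ and $h_j$ are continuous in $w$, uniformly in $c$, because $\pi_j(c+x)/\pi_j(c)$ lies between $e^{-L|x|}$ and $e^{L|x|}$. By compactness it suffices to treat one value of $w$. For $w=0$ take $f=-\ell_j''$.

For $w>0$, let $\varphi_w$ be the $N(0,w)$ density. Its translates span a dense subspace of $L^1(e^{L|x|}dx)$. Indeed, if $|\chi(x)|\le e^{L|x|}$ annihilates all translates, then the two-sided Laplace transform of $\chi\varphi_w$ vanishes, so $\chi=0$. Choose a finitely supported signed measure $\nu$ such that $\nu*\varphi_w$ is within $\eta$ of $\varphi_\eta$ in this norm. Set
$$f(\cdot,j)=\{\nu*(h_j\bar\pi_j)\}/\pi_j .$$
This function is bounded and Lipschitz, and $T_wf=\{\nu*\varphi_w*(h_j\bar\pi_j)\}/\bar\pi_j$. At $c-x$, the function $h_j\bar\pi_j$ and its derivative are bounded by $Ke^{L|x|}\bar\pi_j(c,w)$. Therefore $|T_wf-h_j|\le K\sqrt\eta$. ∎

The following properties are immediate from the definitions and the concavity of $\log\det$. The map $U$ is nonincreasing in $\rho$, and $|U[\rho]-U[\rho']|\le\|\rho-\rho'\|_1$. Moreover,

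$$U[\rho](s)\ge\frac1{1+\|\rho\|_1},\qquad 1-U[\rho](s)\le\int C(s-s')^2\rho(s')\,ds', \tag{S2}$$
$$D[\rho']\le D[\rho]+\int U[\rho](\rho'-\rho). \tag{S3}$$

Write $\beta(t)=\Xi\phi(t)$, where $\Xi$ has $d$ rows and independent standard normal entries. Each calculation involves finitely many times, so $\Xi$ can be taken finite. Selection depends only on observed quantities. The posterior density is therefore proportional to
$$\exp\Big\{-\tfrac12\|\Xi\|_F^2+\sum R_{ki}\ell_{y_{ki}}(z_{ki})\Big\},$$
which is 1-strongly log-concave. We use three standard facts about such a law $\Pi$ (Bakry, Gentil, and Ledoux 2014), with $\mathcal W_p$ denoting Wasserstein distance.

- **(P1)** $\operatorname{var}_\Pi\chi\le\mathrm E_\Pi\|\nabla\chi\|^2$.
- **(P2)** A 1-Lipschitz function is sub-Gaussian about its mean, with variance proxy one.
- **(P3)** If $\Pi'\propto e^\chi\Pi$, then $\mathcal W_2(\Pi,\Pi')\le\sup\|\nabla\chi\|$. This combines the transport and logarithmic Sobolev inequalities.

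Gradients are controlled by the following bound, in which $a$ ranges over records and $s_a$ is the time of record $a$:
$$\Big\|\sum_a\lambda_ax_a\phi(s_a)^{\mathrm T}\Big\|_F\le\|X\|_{\rm op}\Big(\sum_a\lambda_a^2\Big)^{1/2}. \tag{S4}$$

Let $V_k(s,s')=d^{-1}\operatorname{tr}\operatorname{cov}\{\beta(s),\beta(s')\mid\mathcal F_k\}$. By (P1), it equals $\phi(s)^{\mathrm T}W_k\phi(s')$ for an operator $0\preceq W_k\preceq I$. Hence all $V_k$ and all $U[\rho]$ share a deterministic modulus of continuity.

**Lemma S.2.** *Uniformly in $l\le k\le\tau d$ and $0\le s\le\tau$:*

*(a) $v_k=V_{k-1}(t_k)+o_P(1)$;*

*(b) $V_k(s)\le V_l(s)+o_P(1)$;*

*(c) $|V_k(s)-V_l(s)|\le K\{(k-l)/d\}^{1/2}$;*

*(d) $e_k\ge V_k(t_k)-o_P(1)$, and $e_k=V_k(t_k)+o_P(1)$ for the posterior mean.*

*Proof.* The sum $\|\hat\beta_{k-1}(t_k)\|^2/d+V_{k-1}(t_k)$ is a conditional expectation of $\|\beta(t_k)\|^2/d$. It therefore equals $1+O(d^{-1/2})$ in $L^4$, and a union bound gives (a).

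For (b), let $Y=\|\beta(s)-\hat\beta_l(s)\|^2/d$. Then $V_k(s)\le\mathrm E(Y\mid\mathcal F_k)$, and (P2) gives $Y-V_l(s)=O(d^{-1/2})$ in $L^4$. Apply Doob's inequality in $k$, a union bound in $l$ and equicontinuity in $s$.

Part (c) follows from (P3) and (S4). For (d), apply (P2) to $\|\tilde\beta_k-\beta(t_k)\|$. Its conditional second moment is $dV_k(t_k)+\|\tilde\beta_k-\hat\beta_k(t_k)\|^2$. ∎

The next lemma is a version of the theorem of Sudakov (1978) on typical projections.

**Lemma S.3.** *Let $\Pi$ be 1-strongly log-concave. Put $\delta=(\Xi-\mathrm E_\Pi\Xi)[\phi(s),\phi(s')]$ and $\Sigma=\mathrm E_\Pi\delta^{\mathrm T}\delta/d$. Let $\Delta(x)$ be the $\mathcal W_1$ distance between the law of $\delta^{\mathrm T}x$ under $\Pi$ and $N(0,\Sigma)$. There is a universal sequence $\epsilon_d\to0$ such that, for every law $Q$ of $x$,*
$$\mathrm E_Q\Delta\le\epsilon_d+2\big[\mathrm{KL}\{Q\,\|\,N(0,I_d/d)\}/d\big]^{1/2}.$$

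*Proof.* Fix $\xi\in\mathbb R^2$, and let $\delta'$ be an independent copy of $\delta$. By (P1), both $\|\delta\xi\|^2$ and $(\delta\xi)^{\mathrm T}\delta'\xi$ have variance $O(d)$. For $x\sim N(0,I_d/d)$, the characteristic function $\chi=\mathrm E_\Pi e^{ix^{\mathrm T}\delta\xi}$ satisfies
$$\mathrm E\chi=\mathrm E_\Pi e^{-\|\delta\xi\|^2/2d},\qquad\mathrm E|\chi|^2=\mathrm E_\Pi e^{-\|(\delta-\delta')\xi\|^2/2d}.$$
Hence $\mathrm E|\chi-e^{-\xi^{\mathrm T}\Sigma\xi/2}|^2=O(d^{-1/2})$, uniformly in $\Pi$. The second moment of $\delta^{\mathrm T}x$ is at most $2\|x\|^2$. Lévy's continuity theorem and uniform integrability give $\mathrm E\Delta\to0$ uniformly.

Finally, $\Delta$ is $\sqrt2$-Lipschitz by (P1). The Gaussian transport inequality $\mathcal W_1^2\le2\,\mathrm{KL}/d$ completes the proof. ∎

### S.2. Proof of Theorem 2.1

Step 2 below is a cavity calculation of the kind used by Shcherbina and Tirozzi (2003). Step 1 makes it valid for adaptive designs, through a chain rule reminiscent of Montanari (2008).

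By Lemmas S.1(a) and S.2(c), it suffices to treat $k=\lfloor td\rfloor$ for a fixed $t>0$. Fix also $s,s'\in[0,\tau]$. Number the records $a=1,\dots,N$, where $N=nk$. Put $o_a=y_a$ if the label is measured and $o_a=0$ otherwise, with the conventions $\pi_0=1$ and $f(\cdot,0)=0$. For $B\subset\{1,\dots,N\}$, let $\Pi_B$ have density proportional to $\exp\{-\|\Xi\|_F^2/2+\sum_{a\in B}\ell_{o_a}(z_a)\}$.

*Step 1: deleting a few records.* Let $\sigma$ be an independent uniform permutation and let $O=(o_a)$. By the chain rule for mutual information,
$$\sum_{m=1}^N I\big(x_{\sigma(m)};O\bigm|\sigma,x_{\sigma(1)},\dots,x_{\sigma(m-1)}\big)\le N\log(J+1).$$
Some nonrandom $m>N-\sqrt d$ therefore has a term of size at most $K\sqrt d$. Let $B=\{\sigma(1),\dots,\sigma(m)\}$. For $a\in B$, let $\Delta_a$ be the distance in Lemma S.3 for the law $\Pi_{B\setminus a}$, the vector $x_a$ and the times $(s,s_a)$.

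The law $\Pi_{B\setminus\sigma(m)}$ is determined by $O$, $\sigma$ and $x_{\sigma(1)},\dots,x_{\sigma(m-1)}$. The chosen mutual information is the expected divergence from $N(0,I_d/d)$ of the law of $x_{\sigma(m)}$ given these variables. Also, $\sigma(m)$ is uniform on $B$ given $B$ and the data. Lemma S.3 gives
$$\mathrm E\,\frac1m\sum_{a\in B}\Delta_a\le\epsilon_d+Kd^{-1/4}. \tag{S5}$$

By (P3) and (S4), the laws $\Pi_B$ and $\Pi_{B\setminus a}$ are within $\mathcal W_2$ distance $Kd^{1/4}$ of the posterior. Their error kernels are thus $V_k+o(1)$.

*Step 2: integration by parts.* Let $c_a$ be the mean of $z_a$ under $\Pi_{B\setminus a}$. The law $\Pi_B$ arises from it by tilting with $\pi_{o_a}(z_a)/\pi_{o_a}(c_a)$. This weight, its reciprocal and its derivative are at most $Ke^{L|z_a-c_a|}$. The centered pair $(x_a^{\mathrm T}\beta(s),z_a)$ is uniformly sub-Gaussian by (P2).

Truncation therefore allows us to compute the tilted moments below as if the pair were normal under $\Pi_{B\setminus a}$. The errors are bounded, and by (S5) their average absolute value over $a\in B$ is $o_P(1)$. In this sense, for bounded Lipschitz $f$,

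$$\mathrm E_{\Pi_B}f(z_a,o_a)\simeq T_{V_k(s_a)}f(c_a,o_a), \tag{S6}$$
$$\operatorname{cov}_{\Pi_B}\{x_a^{\mathrm T}\beta(s),\ell'_{o_a}(z_a)\}\simeq-V_k(s,s_a)\,\eta_a,\qquad\eta_a=h_{o_a}\{c_a,V_k(s_a)\}.$$

The second formula uses Gaussian integration by parts.

Integration by parts under $\Pi_B$ gives $\mathrm E_{\Pi_B}\{(\Xi-\mathrm E_{\Pi_B}\Xi)^{\mathrm T}\nabla\log\Pi_B\}=-dI$. Here $\nabla\log\Pi_B=-\Xi+\sum_{a\in B}\ell'_{o_a}(z_a)x_a\phi(s_a)^{\mathrm T}$. Multiplying by $\phi(s)^{\mathrm T}$ and $\phi(s')$ yields

$$C(s-s')-V_k(s,s')=\frac1d\sum_{a\in B}V_k(s,s_a)\,\eta_a\,C(s_a-s')+o_P(1). \tag{S7}$$

*Step 3: a law of large numbers.* Fix a bounded Lipschitz $f$ and a time interval $\mathcal I$. For $t_l\in\mathcal I$, let $Y_l$ be $\sum_iR_{li}f(z_{li},y_{li})$ minus its conditional mean given $\mathcal F_{l-1}$. For other $l$ let $Y_l=0$.

Given $\mathcal F_{l-1}$, the sum $\sum_{l'<l}Y_{l'}$ is a function of $\Xi$. By (P1) and (S4), its conditional standard deviation is at most $K\|X\|_{\rm op}\sqrt d$. Conditional Cauchy–Schwarz gives $|\mathrm E\,Y_l\sum_{l'<l}Y_{l'}|\le K\sqrt d$. Hence $\mathrm E(\sum_lY_l)^2\le Kd^{3/2}$.

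Put $\bar f(\omega,v)=\mathrm E\sum_jf(\omega+\sqrt vZ,j)\pi_j(\omega+\sqrt vZ)$. Given $\mathcal F_{l-1}$, the covariates and indicators of block $l$ are independent of $\Xi$. Lemmas S.3 and S.2(a) evaluate the conditional means, and we obtain

$$\mathrm E\Big\{\frac1d\sum_{s_a\in\mathcal I}f(z_a,o_a)\Bigm|\mathcal F_k\Big\}=\frac1d\sum_{t_l\in\mathcal I}\mathrm E\Big\{\sum_iR_{li}\bar f(\omega_{li},v_l)\Bigm|\mathcal F_{l-1}\Big\}+o_P(1). \tag{S8}$$

*Step 4: identifying the precision.* Fix $\epsilon>0$ and take the cover in Lemma S.1(c). By equicontinuity, we can split $(0,t]$ into finitely many nonrandom intervals $\mathcal I$ with two properties. The set $V_k(\mathcal I)$ lies in one member of the cover, and $V_k(s,\cdot)C(\cdot-s')$ varies by at most $\epsilon$ on $\mathcal I$.

Let $f$ be the function carried by that member. It comes from a finite list, so (S6) and (S8) apply to it. By (S6),
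$$\frac1d\sum_{a\in B,\ s_a\in\mathcal I}\eta_a=\mathrm E_{\Pi_B}\frac1d\sum_{s_a\in\mathcal I}f(z_a,o_a)+O(\epsilon|\mathcal I|)+o_P(1).$$
The function under the expectation is $Kd^{-1/2}$-Lipschitz in $\Xi$. So $\Pi_B$ can be replaced by the posterior, which gives the left side of (S8).

For every $\omega$ and every $w\le v$,
$$\bar f(\omega,v)=\mathrm E\sum_j\bar\pi_j(c,w)\,T_wf(c,j),\qquad c=\omega+\sqrt{v-w}\,Z .$$
Take $v=v_l$ and $w=\min\{V_k(t_l),v_l\}$, which is $V_k(t_l)+o_P(1)$ by Lemma S.2. It follows that
$$\sup_\omega\big|\bar f(\omega,v_l)-\bar F\{\omega,v_l,V_k(t_l)\}\big|\le\epsilon+o_P(1).$$
The right side of (S8) is therefore $\int_{\mathcal I}\rho_k+O(\epsilon|\mathcal I|)+o_P(1)$.

*Step 5: conclusion.* Substitute into (S7) and let $\epsilon\downarrow0$. With $\Psi=\Psi_{\rho_k}$ and $M=I-W_k(I+\Psi)$, we get $\phi(s)^{\mathrm T}M\phi(s')=o_P(1)$. Equicontinuity makes this uniform in $s$ and $s'$. Since
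$$(I+\Psi)^{-1}-W_k=M-M\Psi(I+\Psi)^{-1},$$
we have $|U[\rho_k]-V_k|\le(1+\|\rho_k\|_1)\sup_{s,s'}|\phi(s)^{\mathrm T}M\phi(s')|=o_P(1)$. ∎

By (S2) and Lemma S.2(a), all $v_k$ are now positive with probability tending to one. When $v_k>0$, the $\omega_{ki}$ are independent $N(0,1-v_k)$ given $\mathcal F_{k-1}$.

### S.3. Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Take block indices $0=k_0<\dots<k_P=k$, with $P$ fixed and gaps at most $\epsilon d$. By (S3) and Theorem 2.1, the increment $D[\rho_{k_p}]-D[\rho_{k_{p-1}}]$ lies, up to $o_P(1)$, between
$$\int V_{k_p}(\rho_{k_p}-\rho_{k_{p-1}})\qquad\text{and}\qquad\int V_{k_{p-1}}(\rho_{k_p}-\rho_{k_{p-1}}).$$

Fix $s$ in the $p_0$th time interval, and write $w_p=V_{k_p}(s)$ and $G=G_{[s]}$. Summation by parts turns the sum of the upper integrands into
$$w_PG(w_P)+\sum_{p\ge p_0}(w_{p-1}-w_p)G(w_p).$$
By Lemma S.2, the steps of $(w_p)$ are at most $K\sqrt\epsilon$, and their absolute values sum to at most $1+o_P(1)$. Also $|w_{p_0-1}-v_{[s]}|\le K\sqrt\epsilon+o_P(1)$. As $G$ is Lipschitz, the last display is within $K\sqrt\epsilon+o_P(1)$ of
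$$w_PG(w_P)+\int_{w_P}^{v_{[s]}}G=\int_0^{v_{[s]}}\min\{G(w),\rho_k(s)\}\,dw .$$
The sum of the lower integrands differs from the sum of the upper ones by the same order. Integrate over $s$ and let $\epsilon\downarrow0$. ∎

**Lemma S.4.** *For every bounded $\rho\ge0$ on $[0,\tau]$, we have $D[\rho]\ge\int\Lambda\{\rho(s)\}\,ds$.*

*Proof.* Let $P=\operatorname{diag}(a_m)$ be positive definite and let $Q\succeq0$. The Golden–Thompson inequality states that $\operatorname{tr}e^{-x(P+Q)}\le\operatorname{tr}(e^{-xP}e^{-xQ})$ (Golden 1965; Thompson 1965). Inserting it in $\log y=\int_0^\infty(e^{-x}-e^{-xy})\,dx/x$ gives
$$\log\det(P+Q)\ge\sum_m\{\log(a_mI+Q)\}_{mm}. \tag{S9}$$

Fix $T\ge\tau$ and $\Omega>0$. Keep the frequencies $\lambda_m=2\pi m/T$ with $|\lambda_m|\le\Omega$ and $S_m=S(\lambda_m)>0$. Replace $C$ by $T^{-1}\sum_mS_me^{i\lambda_mt}$. Then $D[\rho]$ becomes $\log\det\{I+\operatorname{diag}(S_m)Q\}$, where $Q$ is the compression to these frequencies of multiplication by $\rho$ on $L^2[0,T]$.

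Apply (S9) with $a_m=1/S_m$. The logarithm of a compression dominates the compression of the logarithm (Davis 1957), so
$$\log\det\{I+\operatorname{diag}(S_m)Q\}\ge\sum_m\{\log(I+S_mQ)\}_{mm}\ge\frac1T\sum_m\int\log\{1+S_m\rho(s)\}\,ds .$$

Let $T\to\infty$ and then $\Omega\to\infty$. Since $S$ is continuous and integrable, the right side tends to $\int\Lambda\{\rho(s)\}\,ds$. The kernels converge uniformly on $[0,\tau]^2$, so their Fredholm determinants converge as well. ∎

A *profile at level $v$* is a function $g(w)=\mathrm E\sum_ip_i\bar F(\omega_i,v,w)$, where the $\omega_i$ are independent $N(0,1-v)$ and $p$ is any random element of $\mathcal P_r$. Since $g$ is nonincreasing,

$$\int_0^v\min\{g(w),\rho\}\,dw=\min_{0\le u\le v}\Big\{\int_u^vg+\rho u\Big\}\le A(v,\rho). \tag{S10}$$

The function $A$ is continuous, and $A(v,\rho)\le v\min(\rho,rL)$. Hence $v^*>0$. For small $\rho$ we have $A(1,\rho)=\rho>\Lambda(\rho)$, so $v^*<1$.

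*Proof of Theorem 3.2.* Fix $v'\in(v,v^*)$. The ratio $\{\Lambda(\rho)-A(w,\rho)\}/\rho$ is continuous and positive on $[0,v']\times(0,nL]$. It is at least $\Lambda(\rho)/\rho-v'$, which tends to $1-v'$ as $\rho\downarrow0$. It is therefore bounded below by some $c_1>0$.

Let $k=\lfloor\tau d\rfloor$. Let $\mathcal G$ be the set of $s\in(0,t_k]$ whose block is after the pilot and has $v_{[s]}\le v'$. Let $\mathcal B$ be the rest of $(0,t_k]$. For $s\in\mathcal G$, the function $G_{[s]}$ is a profile at level $v_{[s]}$. Lemmas 3.1 and S.4, together with (S10), give
$$0\le-c_1\int_{\mathcal G}\rho_k+nL|\mathcal B|+o_P(1).$$

On $\mathcal G$ we have $U[\rho_k]\le v'+o_P(1)$, by Theorem 2.1 and Lemma S.2. Hence (S2) gives
$$(1-v')|\mathcal G|\le\|C\|_2^2\int\rho_k+o_P(1)\le\|C\|_2^2\,nL(1+1/c_1)|\mathcal B|+o_P(1).$$
Thus $|\mathcal B|\ge2c\tau-o_P(1)$, where $c>0$ depends neither on $\tau$ nor on the procedure. After the pilot, every block $l$ in $\mathcal B$ has $v_l>v'$. By Lemma S.2, all these blocks have $e_l>v$ with probability tending to one. ∎

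### S.4. Proofs of Theorem 3.3 and Corollary 3.4

**Lemma S.5.** *Let $g:[0,1]\to(0,\infty)$ be continuous and nonincreasing, with $wg(w)$ nondecreasing. Suppose $\int_0^v\min(g,\rho_0)>\Lambda(\rho_0)$ for some $\rho_0>0$. Then there are $\theta,\eta>0$ such that*
$$\rho\ge(1-\eta)\,g(U[\rho])\ \text{ a.e. on }[t-\theta,t]\quad\Longrightarrow\quad U[\rho](t)\le v-\eta .$$

*Proof.* We first build a comparison function. The hypothesis also holds at some $v'<v$. We may assume $g(v')\le\rho_0\le g(0)$, because $\Lambda$ increases and $\Lambda(\rho)/\rho$ decreases. Put $a(x)=\int_0^1\min(g,x)$ and
$$M(t)=\max\Big\{\int_0^ta\{\rho(s)\}\,ds-D[\rho]:\ 0\le\rho\le g(0)\,\mathbb I_{[0,t]}\Big\}.$$
The maximum exists by weak compactness. Indeed, the first term is concave and continuous, and $\rho\mapsto\Psi_\rho$ takes bounded weak convergence to trace-norm convergence.

For a continuous integrable covariance, $t^{-1}D[\rho_0\mathbb I_{[0,t]}]\to\Lambda(\rho_0)$ (Kac, Murdock, and Szegő 1953). Hence $M(t)>t\int_{v'}^1g$ for some $t$. Divide $[0,t]$ into intervals of a small length $\delta$. One of them, say $(\theta-\delta,\theta]$, satisfies $M(\theta)-M(\theta-\delta)>\delta\int_{v'}^1g$.

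Let $\underline\rho$ attain $M(\theta)$, and put $\underline U=U[\underline\rho]$. Truncating $\underline\rho$ at $\theta-\delta$ and using (S3) gives
$$M(\theta)-M(\theta-\delta)\le\int_{\theta-\delta}^\theta\{a(\underline\rho)-\underline\rho\,\underline U\}\le\int_{\theta-\delta}^\theta\int_{\underline U(s)}^1g(w)\,dw\,ds .$$
So $\underline U<v'$ somewhere in that interval. If $\delta$ is small, equicontinuity gives $\underline U(\theta)<v$.

Moreover, $\underline\rho\le g(\underline U)$ almost everywhere. The function $x\mapsto a(x)-x\underline U(s)$ is strictly decreasing for $x>g\{\underline U(s)\}$. By (S3), lowering $\underline\rho$ wherever it exceeds that value would improve the maximum.

Now let $\rho$ satisfy the premise. By stationarity we may take $t=\theta$. Replace $\rho$ by $\min\{\rho,g(0)\}\mathbb I_{[0,\theta]}$. This increases $U[\rho]$ and preserves the premise. Then $\|\Psi_\rho\|\le b:=\theta g(0)$. Define
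$$\lambda=\max\{1,\operatorname{ess\,sup}_{[0,\theta]}\underline\rho/\rho\}<\infty,\qquad\mu=(1+\lambda b)/(1+b).$$
We have $I+\Psi_{\underline\rho}\preceq I+\lambda\Psi_\rho\preceq\mu(I+\Psi_\rho)$, so $\underline U\ge U[\rho]/\mu$. Since $wg(w)$ is nondecreasing,
$$\underline\rho\le g(U[\rho]/\mu)\le\mu\,g(U[\rho])\le\mu\rho/(1-\eta).$$
Thus $\lambda\le\mu/(1-\eta)$, that is, $\lambda(1-\eta-\eta b)\le1$. For small $\eta$ we conclude that $U[\rho](\theta)\le\lambda\,\underline U(\theta)\le v-\eta$. ∎

*Proof of Theorem 3.3.* Let $g^u$ be the profile obtained by ranking with $\hbar(\cdot;v,u)$. There are no ties, so $g^u(w)$ is continuous in $(u,w)$. For $u<u'$, optimality of the two rankings gives
$$\int_u^{u'}g^{u'}\le H(v,u)-H(v,u')\le\int_u^{u'}g^u .$$
Hence $\partial_uH(v,u)=-g^u(u)$, with one-sided derivatives at the endpoints.

Take the minimizer $u$ used in Algorithm 1. The convex function $u'\mapsto\int_{u'}^vg^u+\rho u'$ has the same value and derivative at $u$ as $H(v,u')+\rho u'$. It is therefore minimized at $u$ too. By (S10), the profile $g_2=g^u$ satisfies
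$$\int_0^v\min(g_2,\rho)=A(v,\rho)>\Lambda(\rho).$$
Put $g_1(w)=n\bar F(0,1,w)$, so that $g_1\ge g_2$ on $[0,v]$. By Lemma S.1(a), Lemma S.5 applies to both functions. Call the window lengths $\theta_1$ and $\theta_2$.

By Theorem 2.1 and Lemmas S.2 and S.5, the following implication holds for all $k\le\tau d$ at once, with probability tending to one:

> If $t_k\ge\theta_j$ and $G_l\ge g_j$ for every block meeting $(t_k-\theta_j,t_k]$, then $e_k\le v$ and $v_{k+1}\le v$.

Take $\tau_0=\theta_1+\theta_2+1$. During the pilot, $G_l(w)=g_1(w\wedge v_l)\ge g_1(w)$. So $v_l\le v$ for pilot blocks that begin after time $\theta_1$, and these blocks have $G_l\ge g_2$.

After the pilot, suppose $v_l\le v$. Step 2 of the algorithm makes $\tilde\omega_{li}\sim N(0,1-v)$ independent of $\omega_{li}-\tilde\omega_{li}\sim N(0,v-v_l)$. Hence $G_l(w)=g_2(w\wedge v_l)\ge g_2(w)$. Induction over the blocks gives $e_k\le v$ for $\tau_0\le t_k\le\tau$. ∎

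*Proof of Corollary 3.4.* The lower bound is Theorem 3.2. For the upper bound, let $r'<r$, and suppose $A_{r'}(v,\rho)\ge\Lambda(\rho)$ with $0<v<1$. The quantity $\mathrm E\max_p\sum_ip_i\hbar(\omega_i;v,u)$ is positive, continuous in $u\in[0,v]$ and strictly increasing in the budget. So $H_r(v,\cdot)\ge\lambda H_{r'}(v,\cdot)$ for some $\lambda>1$. Then
$$A_r(v,\lambda\rho)\ge\lambda\Lambda(\rho)>\Lambda(\lambda\rho),$$
and Theorem 3.3 applies at budget $r$.

The monotone function $v^*$ has at most countably many jumps. For $r=n$, the function $A(v,\rho)=\int_0^v\min(g_1,\rho)$ is strictly increasing in $v$. Every $v\in(v^*,1)$ is then strictly feasible. ∎

### S.5. Proofs for Section 4

**Lemma S.6.** *Let $g$ be a profile at level $v\in(0,1)$. If $0<\rho\le g(v)$ and $\rho v\ge\Lambda(\rho)$, then $v$ is strictly feasible.*

*Proof.* Since $g>\rho$ on $[0,v)$, we have $\int_0^v\min(g,\rho+\epsilon)=(\rho+\epsilon)v-o(\epsilon)$ as $\epsilon\downarrow0$. Also $\Lambda'(\rho)<\Lambda(\rho)/\rho\le v$. Apply (S10). ∎

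*Proof of Theorem 4.1.* Let $g_v$ be the greedy profile at level $v$, and put $A^{\rm g}(v,\rho)=\int_0^v\min(g_v,\rho)$. This function is continuous for $v<1$. Define $v^{\rm g}$ by (6), with $A^{\rm g}$ in place of $A$. The proof of Theorem 3.2 shows that greedy procedures sustain no level below $v^{\rm g}$. It suffices to show that $v^{\rm g}$ is strictly feasible.

Slowing the drift replaces $\Lambda(\rho)$ by $\epsilon\Lambda(\rho/\epsilon)$, which tends to zero. Hence $v^{\rm g}\to0$ as $\epsilon\to0$. Fix a small $\epsilon$, write $v=v^{\rm g}$, and let $\Lambda$ refer to the slowed drift. The infimum defining $v$ is attained at some $\rho$. Indeed, we may restrict to $\rho\le rL$, and the bound $A^{\rm g}\le\rho v$ keeps $\rho$ away from zero.

Suppose that $v$ is not strictly feasible. For a minimizer $u$ in $A(v,\rho)$,
$$\Lambda(\rho)\le A^{\rm g}(v,\rho)\le\int_u^vg_v+\rho u\le H(v,u)+\rho u\le\Lambda(\rho).$$
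Equality holds throughout. If $u=v$, then $\rho\le g_v(v)$, and Lemma S.6 gives a contradiction. So $u<v$, and the greedy rule almost surely maximizes $\sum_ip_i\hbar(\omega_i;v,u)$.

We show that it does not. By (S1), as $v\to0$, uniformly in $\omega$ and $u<v$,
$$\hbar(\omega;v,u)=F(\omega,v)+\tfrac12(v-u)\{\kappa(\omega)+o(1)\},\qquad\kappa=\sum_j\pi_j(\ell_j'')^2 .$$
For this link, direct calculation gives
$$F_0:=F(\cdot,0)=q(1-q)(2-q),\qquad\kappa=F_0^2+F_0^3/(2-q)^3 .$$

Every positive value of $F_0$ below its maximum is taken at two points. At these points $F_0'\ne0$ and the values of $\kappa$ differ. Choose such points $\omega_1,\omega_2$ with $\kappa(\omega_1)<\kappa(\omega_2)$. For small $v$, move $\omega_1$ slightly so that $F(\omega_1,v)=F(\omega_2,v)$. The expansion gives $\hbar(\omega_1;v,u)<\hbar(\omega_2;v,u)$. A further small move keeps this inequality and makes $F(\omega_1,v)>F(\omega_2,v)$.

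With positive probability, one record lies near $\omega_1$ and all the others lie near $\omega_2$. The greedy rule gives the first record positive probability. Since $r<n$, some other record has probability below one. Transferring probability to it increases the total hindsight score, which is a contradiction. ∎

*Proof of Theorem 4.2.* Let $\Gamma(v)=g_v(v)$, and let $v^\circ\in(0,1)$ be the smallest root of $v^2\Gamma(v)=2\alpha(1-v)$. For exponential covariance, this equation says that $\rho v=\Lambda(\rho)$ with $\rho=\Gamma(v)$. By Lemma S.6, $v^\circ$ is strictly feasible, so Algorithm 1 sustains some $v<v^\circ$.

To bound a gradient recursion, we follow the variational calculation of Kinouchi and Caticha (1993). Put $m_k=b_k^{\mathrm T}\beta(t_k)/d$. We may stop the process when $\|\beta(t_k)\|^2/d$ leaves $1\pm d^{-1/8}$, since this has probability tending to zero. Then $e_k\ge1-m_k^2-o(1)$.

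Condition on the past, including $\beta(t_{k-1})$. The variable $m=b_{k-1}^{\mathrm T}\beta(t_k)/d$ equals $e^{-\alpha/d}m_{k-1}$ plus a centered normal variable of variance $O(d^{-2})$. Expanding the normalization of $b_k$ gives
$$m_k^2-m^2=\frac1d\sum_iR_{ki}\{2m\psi_{ki}(z_{ki}-m\zeta_{ki})-m^2\psi_{ki}^2\}+O_{L^2}(d^{-3/2}).$$

Given also $\beta(t_k)$, the variables $\zeta_{ki}$ and $z_{ki}-m\zeta_{ki}$ are independent centered normals, with variances $1$ and $w=1-m^2+o(1)$. Given $\zeta_{ki}$ and $y_{ki}$, the second has mean $w\,\partial_c\log\bar\pi_{y_{ki}}(m\zeta_{ki},w)$. Completing the square bounds the expectation of the sum by $w^2\Gamma(w)+o(1)$.

Thus, with $w'=(1-m_{k-1}^2)_+$, the conditional mean of $m_k^2-m_{k-1}^2$ is at most
$$d^{-1}\{w'^2\Gamma(w')-2\alpha(1-w')+o(1)\}.$$
While the error is at most $v<v^\circ$, this is below $-c/d$ for some $c>0$. Over a fixed horizon the martingale part is $O_P(d^{-1/2})$. As $0\le m_k^2\le2$, the error cannot stay at or below $v$ for $3/c$ time units, except with probability tending to zero. ∎

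*Proof of Theorem 4.3.* Take $\pi_1(z)=(1+e^{b-z})^{-1}$ and $n=\lceil e^{2b^2/3}\rceil$. The number $\rho=\frac12\min_{|x|\le1}F(b+x,\epsilon)$ is positive and does not depend on $b$. Choose $\alpha$ so small that $\Lambda(\rho)<\epsilon\rho$.

Since $1/\{2(1-\epsilon)\}<2/3$, at least one of $n$ independent $N(0,1-\epsilon)$ variables lies within one of $b$, with probability tending to one as $b\to\infty$. Selecting it gives a profile $g\ge\rho$ for large $b$. By (S10), the level $\epsilon$ is strictly feasible, which proves (i).

For (ii), note that $F(z,0)\le e^{z-b}$. If $v_l\ge1/2$, Gaussian concentration of the maximum gives
$$G_l\le G_l(0)\le e^{-b+1/2}\,\mathrm E\big(e^{\max_i\omega_{li}}\bigm|\mathcal F_{l-1}\big)\le\exp\{-b+\sqrt{\log n}+3/4\}=:\eta_b .$$
Since $\eta_b\to0$, we can choose $b$ with $\eta_b\|C\|_2^2\le\epsilon/2$. Suppose $v_1,\dots,v_k\ge1/2$. Theorem 2.1 and (S2) then give $V_k(t_k)\ge1-\epsilon/2-o_P(1)$, uniformly in $k$. By Lemma S.2, $v_{k+1}\ge1/2$ and $e_k\ge1-\epsilon$. Induction from $v_1=1$ completes the proof. ∎
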